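# Limits of Circular Belief Propagation with a Unique Fixed Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Circular Belief Propagation (CBP) adds trainable parameters to Belief Propagation. They are fitted to one Ising model at a time, can always be chosen to give a unique fixed point, and have produced very accurate marginals in experiments. We show that no general accuracy guarantee can accompany the known convergence guarantee. For every $\varepsilon>0$, we construct Ising models on which all parameters giving a unique nondegenerate fixed point have mean squared error at least $1/4-\varepsilon$, averaged over nodes and over independent standard Gaussian inputs. The constant is optimal, since answering $1/2$ everywhere has error at most $1/4$. The models have strong couplings and a bounded number of high-degree nodes, and exact inference on them takes linear time. The bound is unconditional. It extends to reweighted Belief Propagation and to fixed-size tanh networks that sum bounded messages on the interaction graph. For worst-case inputs, we give an 18-node model on which every CBP with a unique fixed point for each input misses a marginal by at least $0.499$.

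## 1 Introduction

Many inference tasks involve a fixed set of interactions and changing evidence. It is then reasonable to tune a message-passing algorithm once and reuse it for every input. Belief Propagation (BP) is a natural starting point, but on cyclic graphs it may be inaccurate or fail to converge.

Bouttier, Jardri and Denève (2024) address both problems with Circular BP. They prove that every Ising model admits parameters for which CBP converges to a unique fixed point on all inputs. They also train the parameters on Gaussian inputs and report small mean squared errors, even for dense graphs and strong couplings. One may therefore ask whether every model admits parameters that are both convergent and accurate, or at least somewhat informative.

We show that it does not. On some models, every CBP with a unique nondegenerate fixed point is essentially no better than the constant answer $1/2$. This holds for the loss and the input distribution used in their experiments. The obstacle is not computational hardness, because the models are solvable in linear time. Nor is it training, because the bound covers all such parameters. A richer fixed-size local update does not remove the obstacle either, although the hard model then depends on the update.

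Sections 2–4 give background, define the algorithms covered and discuss earlier work. Section 5 states the lower bounds and proves the one for worst-case inputs. Section 6 constructs the models for Gaussian inputs, and the Appendices complete the proof.

## 2 Background

### 2.1 Inference in Ising models

An Ising model with couplings $J$ and external input $h\in\mathbb R^n$ is the distribution

$$p_h(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_i h_ix_i\Big),\qquad x\in\{\pm1\}^n .$$

Its interaction graph has an edge wherever $J_{ij}\ne0$, and $\mathcal N(i)$ denotes the neighbors of $i$. An algorithm returns beliefs $b_i(h)\in[0,1]$ approximating the marginals $p_i(h)=p_h(x_i=1)$. Its loss is

$$\mathcal L=\mathbb E\Big[\frac1n\sum_i\big(b_i(h)-p_i(h)\big)^2\Big],\qquad h\sim N(0,I_n).$$

### 2.2 Circular Belief Propagation

CBP iterates the equations

$$M_{i\to j}=\operatorname{artanh}\big(\tanh(\beta_{ij}J_{ij})\tanh(B_i-\alpha_{ij}M_{j\to i})\big),\qquad 
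B_i=\kappa_i\Big(\gamma_ih_i+\sum_{j\in\mathcal N(i)}M_{j\to i}\Big),$$

and returns $b_i=(1+\tanh B_i)/2$. The parameters $(\alpha,\kappa,\beta,\gamma)$ may depend on $J$ in any way, but not on $h$. Setting them all to one gives BP.

## 3 Additive message passing

### 3.1 Definition

An **additive scheme of width $D$** has node states $B_i\in\mathbb R^D$ and messages $M_{i\to j}\in\mathbb R^D$ on the interaction graph. Its fixed points are the solutions of

$$M_{i\to j}=f_{ij}(B_i,B_j,M_{j\to i}),\qquad B_i=g_i\Big(h_i,\sum_{j\in\mathcal N(i)}M_{j\to i}\Big).\tag{1}$$

Here $f_{ij}$ is continuous and bounded, and $g_i$ is continuous. The belief $b_i\in[0,1]$ is any continuous function of $h_i$, $B_i$ and the messages entering $i$, evaluated at a fixed point. We abbreviate (1) as $X=F(X,h)$, with $X=(B,M)$.

An **architecture** is a pair of maps $f(\cdot;\theta)$, $g(\cdot;\theta)$ with a finite-dimensional parameter $\theta$, satisfying two conditions.

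- For each $\theta$, both maps are real analytic and $f(\cdot;\theta)$ is bounded.
- Both maps are *definable*, jointly in all their arguments. This means that their graphs are described by first-order formulas over $\mathbb R$ using $+,\times,<,\exp$ and real constants.

An **instance** of the architecture is an additive scheme that uses these maps, with a separate, unrestricted $\theta$ at every node and directed edge.

A solution of (1) is *nondegenerate* if $\det(I-D_XF)\neq0$ there. An instance is **well posed** if, for almost every $h$, it has exactly one fixed point and that point is nondegenerate.

### 3.2 Interpretation

CBP is an architecture of width one, even with asymmetric $\alpha$ and $\beta$. So is the four-parameter reweighted BP described by Bouttier et al., which includes Fractional and Tree-Reweighted BP. One may also take $f$ and $g$ to be neural networks of any fixed size with tanh or logistic activations, with such an activation on the output of $f$.

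All parameters certified by Theorems 5.1–5.3 of Bouttier et al. are well posed. Their conditions give a unique fixed point, and they bound the Jacobian of the message update, entrywise in absolute value, by a matrix of spectral radius below one. This Jacobian therefore has no eigenvalue one. Eliminating $B$ from (1) shows that this is equivalent to nondegeneracy.

Well-posedness itself requires no contraction and no rate of convergence. Damping and scheduling play no role, since they leave the fixed points unchanged.

## 4 Related work

### 4.1 Variants of Belief Propagation

CBP extends an algorithm of Jardri and Denève (2013) and is close to the methods of Wiegerinck and Heskes (2002) and Wainwright et al. (2005). Its convergence analysis follows Mooij and Kappen (2007). Weller et al. (2014) study how the Bethe approximation and its reweightings can fail. General hardness results for approximate inference, such as Dagum and Luby (1993), rely on complexity assumptions and say nothing about models solvable in linear time.

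### 4.2 Lower bounds for message passing

Loukas (2020) derives depth–width bounds for graph neural networks from communication complexity. Rohatgi et al. (2024) use a hub as a bottleneck to prove a tradeoff between rounds and bits of memory for MAP inference. These bounds restrict precision and the number of rounds. We restrict neither.

Liu et al. (2025) show that, without architectural constraints, unique fixed points can represent every locally Lipschitz map on a bounded domain. Liu (2026) shows that contractive equivariant graph networks fail at a symmetry-breaking task with a positive probability that depends on the network. Our bound needs no equivariance, is uniform over the parameters, and reaches the error of the trivial predictor.

Our worst-case theorem adapts known ideas. One is the exchange of inputs that share an equilibrium message (Mount and Reiter, 1974; Nisan and Segal, 2006). The other is the use of the Borsuk–Ulam theorem against sum pooling (Wagstaff et al., 2022). Such arguments find a bad input but give no control of its probability.

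Our main theorem needs a different argument. It draws on o-minimality, previously used for learning bounds by Macintyre and Sontag (1993), and on the change of variables behind the Kac–Rice formula (Azaïs and Wschebor, 2009). The hard models embed the random energy model of Derrida (1981) in a Hopfield network. The instability of the maximizer of such Gaussian fields is known as chaos (Chatterjee, 2014).

## 5 Accuracy limits of Circular BP

**Theorem 5.1 (Gaussian inputs).** *Fix an architecture and $\varepsilon>0$. There is a constant $K$ such that, for infinitely many $n$, some Ising model on $n$ nodes has both of the following properties.*

1. *A set of $K$ nodes meets every edge of the interaction graph.*
2. *Every well-posed instance of the architecture has $\mathcal L\ge 1/4-\varepsilon$.*

The construction is in Section 6, and the proof is completed in the Appendices. By the first property, enumerating $2^K$ configurations gives all exact marginals in $O_K(n)$ arithmetic operations and exponentials.

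**Corollary 5.2.** *With the supremum over all finite Ising models and the infimum over well-posed CBP parameters,*

$$\sup_J\ \inf_{\alpha,\kappa,\beta,\gamma}\ \mathcal L=\frac14 .$$

*Proof.* Theorem 5.1 gives the lower bound. The choice $\beta=\gamma=0$ is well posed and returns $b_i=1/2$, which gives the upper bound. ∎

For worst-case inputs, a small model suffices, and neither definability nor nondegeneracy is needed.

**Theorem 5.3 (worst-case inputs).** *Let $k\ge3$, $\lambda>0$ and $n=2^{k+1}+k-1$. There is an Ising model with couplings $\pm\lambda$ on the complete bipartite graph with $k$ core nodes and $n-k$ outer nodes, and an outer node $o$, such that the following hold.*

1. *Every additive scheme of width $D<2^{k-1}/k$ with a unique fixed point for every input satisfies*
$$\sup_h|b_o(h)-p_o(h)|\ge\tfrac12-2^ne^{-\lambda}.$$
2. *Some additive scheme of width $\lceil2^k/k\rceil+1$ has a unique fixed point for every input and computes the marginals of all outer nodes exactly.*

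For CBP, take $k=3$ and $\lambda=20$. The model has 18 nodes, and the error exceeds $0.499$.

*Proof.* Write $y\in\{\pm1\}^k$ for the core spins. An outer node of type $\sigma\in\{\pm1\}^k$ has coupling vector $\lambda\sigma$. Take one left node and one right node of each type $\sigma\neq\mathbf 1$, and let $o$ have type $\mathbf 1$. The types sum to $-\mathbf 1$.

Give each core node the input $-\lambda$. Give each outer node an input $\lambda(t-k)$, where its value $t\in[0,2)$ is chosen below. Maximizing over its spin contributes

$$\lambda|\sigma\cdot y-k+t|=\lambda(k-t-\sigma\cdot y)+2\lambda t\,\mathbb 1[y=\sigma]$$

to the exponent. The terms linear in $y$ cancel the core inputs.

For $a,a'\in[-1,1]^{2^k-1}$, let $h(a,a')$ be the input with $t=(1+a_\sigma)/2$ on the left, $t=(1-a'_\sigma)/2$ on the right, and $t=3/2$ at $o$. Up to a constant, the maximized exponent is

$$3\lambda\ \text{ if }y=\mathbf 1,\qquad \lambda(2+a_y-a'_y)\ \text{ otherwise}.$$

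The optimal $x_o$ is $+1$ exactly when $y=\mathbf 1$, and reversing it costs at least $\lambda$.

If $a'=a$, every configuration with $x_o=-1$ is thus at least $\lambda$ below the optimum, so $p_o\ge1-2^ne^{-\lambda}$. If $a'=-a$ and some $a_\sigma=1$, the optimum is $4\lambda$, and the same reasoning gives $p_o\le2^ne^{-\lambda}$.

The fixed point is continuous in $h$, because it is unique and locally bounded and $F$ is continuous. At the input $h(a,a)$, record the core states and, for each core node, the sum of its messages from the left nodes. This maps the sphere $\|a\|_\infty=1$, of dimension $2^k-2\ge2kD$, continuously into $\mathbb R^{2kD}$. By the Borsuk–Ulam theorem, some $a$ and $-a$ have the same record. Exchanging them if necessary, assume that some $a_\sigma=1$.

Take the fixed point for $h(-a,-a)$. Replace the states of the left nodes, and all messages on their edges, by those for $h(a,a)$. Since the records agree, the result solves (1) for $h(a,-a)$. Hence $b_o$ is the same at $h(-a,-a)$ and $h(a,-a)$, while the true marginals differ by at least $1-2^{n+1}e^{-\lambda}$. This proves part 1.

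For part 2, divide the $2^k$ values of $y$ as evenly as possible among the core nodes. Outer node $j$, with coupling vector $J_j$, stores $h_j$. It sends each core node its share of the bounded table

$$y\mapsto\log\frac{\cosh(h_j+J_j\cdot y)}{\cosh h_j}.$$

Core node $l$ stores the sum it receives together with $\tanh h_l$. It returns this vector, clipped to a box containing all attainable values. There is no feedback, so the fixed point is unique. Each outer node receives the whole summed table $S$. It therefore knows the law of $y$, proportional to $e^{S(y)}\prod_l(1+y_l\tanh h_l)$, and hence its own marginal. ∎

## 6 Approach for constructing the hard models

### 6.1 The models

Given an architecture of width $D$, fix $k$ such that

$$d:=2^{k-1}>1+kD+k^2D^2.\tag{2}$$

For CBP, $k=7$ works. For $\sigma\in\{\pm1\}^{k-1}$ and $y\in\{\pm1\}^k$, put

$$u_\sigma=(k-2,-\sigma),\qquad \chi_\sigma(y)=\operatorname{sign}(u_\sigma\cdot y),\qquad \chi(y)=(\chi_\sigma(y))_\sigma\in\{\pm1\}^d .$$

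For $y=(1,y')$, the number $u_\sigma\cdot y$ is $-1$ if $y'=\sigma$ and at least $1$ otherwise. Thus the matrix $(\chi_\sigma(1,y'))$ is $\mathbf 1\mathbf 1^\top-2I$, whose singular values are at least $2$. Since $\chi$ is odd,

$$\operatorname{avg}_y\langle\Delta,\chi(y)\rangle^2\ge4|\Delta|^2/d\qquad\text{for all }\Delta\in\mathbb R^d.\tag{3}$$

Let $N$ and $L$ be positive integers. We will first fix $N$ large and then let $L\to\infty$. Let $W$ be the set of all maps $w:\{1,\dots,N\}\to\{\pm1\}^k$, and put $R=|W|$.

For each $w\in W$, create a **group** consisting of $k$ core nodes, with spins $y_w$, and $L$ **blocks** of $d$ outer nodes. Each block has one node of each type $\sigma$. There are $K=kR$ core nodes and $n=K+dLR$ nodes in all.

Define $N$ core patterns by $y^c_w=w(c)$. For a configuration $x$ with core part $y$, set

$$H(x)=A\sum_{c=1}^N\langle y^c,y\rangle^2+\sum_{j\text{ outer}}x_j\,u_{\sigma(j)}\cdot y_{w(j)},$$

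where $\sigma(j)$ and $w(j)$ are the type and group of $j$, and $A>2\sum_j\|u_{\sigma(j)}\|_1$. The model is

$$p_h(x)\propto e^{\lambda H(x)+\langle h,x\rangle}.$$

This is an Ising model, and the core meets every edge.

**Lemma 6.1.** *The maximizers of $H$ are $\pm x^1,\dots,\pm x^N$, where $x^c$ equals $y^c$ on the core and $\chi(w(c))$ on each block of group $w$. The vectors $x^c$ are orthogonal.*

*Proof.* For uniform $w$, the values $w(c)$ are independent and uniform. Hence the $y^c$ are orthogonal. So are the $x^c$, because $\chi$ is odd.

By Bessel's inequality, the integer $\sum_c\langle y^c,y\rangle^2$ is at most $K^2$, with equality exactly when $y=\sum_ct_cy^c$ for some real $t_c$. In that case, reading off the coordinates gives $(\sum_ct_cs_c)^2=1$ for every $s\in\{\pm1\}^N$. Multiplying by $s_cs_{c'}$ and averaging gives $t_ct_{c'}=0$ for $c\neq c'$. Thus equality holds only at the points $\pm y^c$.

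By the choice of $A$, every maximizer of $H$ has one of these core parts. Its outer spins are then uniquely determined. Their contribution is $L\sum_{w,\sigma}|u_\sigma\cdot w(c)|$, which does not depend on $c$. ∎

### 6.2 Reduction to finding a maximum

The scores $Y_c=\langle h,x^c\rangle/\sqrt n$ are independent standard Gaussians. Put

$$c^*=\arg\max_c|Y_c|,\qquad x^*=\operatorname{sign}(Y_{c^*})\,x^{c^*}.$$

As $\lambda\to\infty$, the distribution $p_h$ converges to the law on $\{\pm x^c\}$ with weights proportional to $e^{\pm\sqrt nY_c}$. For fixed $N$, we can therefore choose a finite $\lambda=\lambda_L$ such that $\mathbb E\,p_h(x^*)\to1$ as $L\to\infty$.

Let $m_i=2b_i-1$. We have $|p_i-(1+x_i^*)/2|\le1-p_h(x^*)$ and $(m_i-x^*_i)^2\ge1-2m_ix_i^*$. Every algorithm consequently satisfies

$$\mathcal L\ \ge\ \frac14-\frac1{2n}\mathbb E\langle m,x^*\rangle-o(1),\tag{4}$$

where the error term does not depend on the algorithm.

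It remains to bound the overlap in (4). Appendices A and B show that a constant fraction of the blocks retain independent randomness after the core's state is revealed. The core may still learn a few scores exactly, and it may choose them in a way that depends on the whole input. Appendices C and D show that the largest score is unlikely to be among them.

## 7 Discussion and conclusion

The best loss that well-posed CBP can guarantee over all Ising models is exactly $1/4$. Any general accuracy theorem for it must therefore restrict the models.

**Scope.** The models of Theorem 5.1 are very large, have strong couplings, and have core nodes of unbounded degree. The proof gives no practical bound on $K$, and the result is consistent with good performance on small random graphs. We do not know whether it holds with bounded degree.

**Design of learned inference algorithms.** Theorem 5.1 concerns fixed-size updates that sum messages on the interaction graph and are read at a unique nondegenerate fixed point. It does not cover algorithms that add edges, enlarge their updates with the model, stop early, or select among several fixed points through their initialization. Theorem 5.3 shows that enlarging the messages can require a width exponential in the size of a separator.

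# Appendices

Throughout, $\varphi$ is the standard Gaussian density in the appropriate dimension.

## A Definable maps lose information uniformly

The real exponential field is o-minimal (Wilkie, 1996). We use four standard consequences (van den Dries, 1998, Chapters 3 and 5–7).

- **(O1)** The sets in a definable family have a uniformly bounded number of connected components.
- **(O2)** A definable map on $\mathbb R^d$ is $C^1$ in a neighborhood of almost every point.
- **(O3)** A definable family of nonempty sets has a definable selection.
- **(O4)** A definable family has finite VC dimension. It therefore cuts at most $(L+1)^C$ subsets from any $L$ points, with $C$ depending only on the family.

The next lemma pairs up inputs that a map cannot distinguish. Its constants do not depend on the parameter $t$, even when $t$ ranges over an unbounded set.

**Lemma A.1.** *Let $\Phi_{t,i}:\mathbb R^d\to\mathbb R^{d'}$, for $i=1,\dots,\nu$, be definable families of maps, with $d'<d$. There exist $\eta\in(0,1)$, a finite set of open cubes in $(0,1)^d$ each of Gaussian measure at least $2\eta$, and a definable choice $Q_t$ among these cubes, with the following property. There are $C^1$ embeddings $\tau_{t,i}:Q_t\to(0,1)^d\setminus Q_t$, jointly Borel in $(t,a)$, such that $\tau=\tau_{t,i}$ satisfies*

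$$\Phi_{t,i}(\tau a)=\Phi_{t,i}(a),\qquad \eta\le|\tau a-a|\le1,\qquad e^{-d}\le\frac{\varphi(\tau a)\,|\det D\tau(a)|}{\varphi(a)}\le e^d.\tag{5}$$

*Proof.* **A vector field along the fibers.** By (O3), choose definably a unit vector $V_{t,i}(a)\in\ker D\Phi_{t,i}(a)$ wherever the derivative exists, and a fixed unit vector elsewhere. Let $O_t\subseteq(0,1)^d$ be the open set of points near which all $\Phi_{t,i}$ and $V_{t,i}$ are $C^1$. By (O2), it has volume one.

Fix a component of $V_{t,i}$ and a line parallel to an axis. By (O1), the points of $O_t$ on this line where the component has positive derivative form boundedly many intervals. On each of them the derivative integrates to at most $2$. Negative derivatives are handled in the same way. Fubini's theorem gives

$$\int_{O_t}\sum_i\|DV_{t,i}\|\le C,$$

with $C>0$ independent of $t$. The definable set $G_t=\{a\in O_t:\sum_i\|DV_{t,i}(a)\|\le2C\}$ thus has volume at least $1/2$.

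**A cube of uniform size.** For $\ell>0$, erode $G_t$ in each coordinate direction in turn. At each step, keep a point only if the segment of length $\ell$ starting there in that direction lies in the current set. The successive sets are definable families in $(t,\ell)$. By (O1) and Fubini's theorem, each step removes volume at most $C'\ell$. For a small $\ell$ independent of $t$, some point survives all $d$ steps. Hence $G_t$ contains a closed cube of side $\ell$.

Put $\zeta=\min(\ell/4,1/(4C))$, and divide $(0,1)^d$ into a grid of cubes of diameter less than $\zeta/2$. Some grid cube has its closed $\zeta$-neighborhood inside $G_t$. Let $Q_t$ be the first one in a fixed order.

**The flow.** Let $\tau_{t,i}$ be the time-$\zeta$ flow of $V_{t,i}$, restricted to $Q_t$. Trajectories have unit speed, so they remain in $G_t$, and $\Phi_{t,i}$ is constant along them. The map is a $C^1$ embedding. It is jointly Borel because it is a pointwise limit of Euler approximations.

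Along a trajectory the velocity changes by at most $2C\zeta\le1/2$. Thus $\zeta/2\le|\tau a-a|\le\zeta$, and in particular $\tau a\notin Q_t$. Liouville's formula gives $|\log\det D\tau|\le2dC\zeta\le d/2$. Also, $\log\varphi$ varies by at most $d/2$ on the unit cube. Taking $\eta$ small enough proves the lemma. ∎

## B Independence at a fixed point

Fix $N$, and consider a well-posed instance on the model of Section 6. All $o(1)$ terms refer to $L\to\infty$ and are uniform over instances.

### B.1 Separating the core from the blocks

Let $Z$ collect the core states and the messages between core nodes, and let $h_0$ be the core inputs. For a block $q$, write:

- $a_q\in\mathbb R^d$ for its inputs;
- $X_q$ for the states of its nodes and the messages, in both directions, on their edges;
- $z_q\in\mathbb R^{kD}$ for the states of the core nodes of its group;
- $s_q=SX_q\in\mathbb R^{kD}$ for the sums of the messages it sends to each of these core nodes, where $S$ is linear.

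Because messages are summed, (1) takes the form

$$Z=F_0\big(Z,h_0,(s_q)_q\big),\qquad X_q=F_{\rm b}(X_q,z_q,a_q;\theta_q).$$

Here $\theta_q$ collects the parameters used in the block. The definable family $F_{\rm b}$ depends only on the architecture and $k$. It does not depend on $N$, $L$ or $\lambda$.

### B.2 Smoothing the equations

To obtain a density for $X$, perturb the equations to

$$X-F(X,h)=\xi,\tag{6}$$

where $\xi=(\xi_0,(\xi_q)_q)$ has independent coordinates, uniform on $[-\omega,\omega]$ and independent of $h\sim N(0,I_n)$. We call this the *reference law* of $(h,\xi)$. Let $\rho_0$ and $\rho_q$ be the densities of $\xi_0$ and $\xi_q$.

Let $\#(h,\xi)$ count the nondegenerate solutions of (6). These are isolated, so by (O1) their number is bounded independently of $(h,\xi)$. Define a finite measure by

$$\Lambda(\Psi)=\mathbb E_{\rm ref}\sum_X\Psi(h,\xi,X),$$

where the sum runs over these solutions.

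Fix an $h$ with a unique nondegenerate fixed point $X(h)$. For $\|\xi\|_\infty\le1$, all solutions of (6) lie in a compact set, since the messages are bounded and hence so are the states. The map $X\mapsto X-F(X,h)$ is a diffeomorphism near $X(h)$, and it is bounded away from zero on the rest of that compact set. For small $\xi$, therefore, (6) has exactly one solution. This solution is nondegenerate and tends to $X(h)$ as $\xi\to0$.

By dominated convergence, as $\omega\to0$,

$$\mathbb E_{\rm ref}|\#-1|\to0,\qquad \Lambda\big(\langle m,x^*\rangle/n\big)\to\mathbb E\langle m,x^*\rangle/n ,$$

where on the left $m$ is evaluated at the perturbed solution. Choose $\omega$ so that both errors are at most $1/L$, and set $\mathbb P=\Lambda/\Lambda(1)$.

From now on, probabilities and expectations refer to $\mathbb P$. Inequality (4) remains valid, and the law of $(h,\xi)$ is within $o(1)$ of the reference law in total variation. This is the only step that uses well-posedness.

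### B.3 Conditioning

**Lemma B.1.** *There is $\eta\in(0,1)$, depending only on the architecture and $k$, and a $\sigma$-field $\mathcal F$ with the following properties.*

1. *The vector $h_0$ is $\mathcal F$-measurable, and the pairs $(a_q,X_q)$ are independent given $\mathcal F$.*
2. *There is an $\mathcal F$-measurable set of **active** blocks. Given $\mathcal F$, the input of an inactive block is deterministic. The input of an active block takes two values, at a distance in $[\eta,1]$, with odds in $[e^{-d},e^d]$.*
3. *With probability $1-o(1)$, every group has at least $\eta L$ active blocks.*

*Proof.* **The joint density.** By the area formula, the density of $(h,X)$ under $\mathbb P$ is proportional to

$$\varphi(h)\,\rho_0(Z-F_0)\prod_q\rho_q(X_q-F_{\rm b})\ \big|\det(I-D_XF)\big|.\tag{7}$$

For fixed $(Z,h)$, the analytic map $X_q\mapsto X_q-F_{\rm b}$ is onto. Indeed, for any target $\xi_q$, the map $F_{\rm b}+\xi_q$ sends a suitable product of a message ball and a state ball into itself, and Brouwer's theorem applies. By Sard's theorem, $\det(I-D_{X_q}F_{\rm b})$ is not identically zero. Being analytic, it vanishes only on a null set, which we discard.

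Define the $kD\times kD$ matrix

$$T_q=S\,(I-D_{X_q}F_{\rm b})^{-1}D_{z_q}F_{\rm b}.$$

It is the derivative of the block's response $s_q$ with respect to $z_q$. The Schur complement formula gives

$$\det(I-D_XF)=\det\Big(I-D_ZF_0-\sum_q(D_{s_q}F_0)\,T_q\,D_Zz_q\Big)\prod_q\det(I-D_{X_q}F_{\rm b}).\tag{8}$$

The first factor depends on the blocks only through the pairs $(s_q,T_q)$.

For $t=(z,\xi_q,\theta_q)$ and $a\in\mathbb R^d$, list lexicographically the nondegenerate solutions of $X_q-F_{\rm b}(X_q,z,a;\theta_q)=\xi_q$. By (O1) there are at most $\nu$ of them, with $\nu$ depending only on the architecture and $k$. Put $\Phi_{t,i}(a)=(1,s_q,T_q)$, evaluated at the $i$-th solution, and put $\Phi_{t,i}(a)=0$ if there is no $i$-th solution.

These maps are definable and have $1+kD+k^2D^2$ components. By (2), Lemma A.1 applies and supplies $\eta$, $Q_t$ and $\tau_{t,i}$.

Let $t_q=(z_q,\xi_q,\theta_q)$, and let $i_q$ be the position of $X_q$ in its list. At fixed $(Z,h)$, change variables from each $X_q$ to $(\xi_q,i_q)$. This cancels the last product in (8). By (7), the density of $\big(Z,h_0,(\xi_q,i_q,a_q)_q\big)$ has the form

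$$\Gamma\Big(Z,h_0,\big(\Phi_{t_q,i_q}(a_q)\big)_q\Big)\ \varphi(h_0)\prod_q\rho_q(\xi_q)\,\varphi(a_q),\tag{9}$$

where $\Gamma\ge0$ vanishes if any of the listed solutions does not exist.

**Parts 1 and 2.** For block $q$, write $Q=Q_{t_q}$ and $\tau=\tau_{t_q,i_q}$. Put $\hat a_q=\tau^{-1}a_q$ if $a_q\in\tau(Q)$, and $\hat a_q=a_q$ otherwise. Let $\mathcal F$ be generated by $\big(Z,h_0,(\xi_q,i_q,\hat a_q)_q\big)$. Call $q$ active if $\hat a_q\in Q$.

By (5), replacing each $a_q$ by $\hat a_q$ does not change $\Gamma$. The conditional law of $(a_q)_q$ given $\mathcal F$ is therefore the one obtained by deleting $\Gamma$ from (9). In that law the blocks are independent. An inactive block has $a_q=\hat a_q$. An active block has $a_q\in\{\hat a_q,\tau\hat a_q\}$, with odds given by the last ratio in (5). Finally, $X_q$ is a function of $(t_q,i_q,a_q)$. This proves parts 1 and 2.

**Part 3.** The cubes depend on the fixed point, so we bound all possibilities at once. All blocks in a group share the same $z\in\mathbb R^{kD}$. Fix $\xi$ and apply (O4) once for each possible cube. As $z$ varies, the $L$-tuple $(Q_{(z,\xi_q,\theta_q)})_q$ takes at most $(L+1)^C$ values.

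Under the reference law, the $a_q$ are independent Gaussians, independent of $\xi$. For each tuple, Hoeffding's inequality shows that fewer than $\eta L$ of them lie in their cubes with probability at most $e^{-2\eta^2L}$. The probability that this happens for some group and some $z$ is at most

$$R(L+1)^Ce^{-2\eta^2L}=o(1).$$

This event depends only on $(h,\xi)$, so it also has probability $o(1)$ under $\mathbb P$. Every block with $a_q\in Q_{t_q}$ is active, which proves part 3. ∎

## C Short lists miss the maximum

The list in the next lemma may depend on all the scores.

**Lemma C.1.** *Fix $v\in(0,1]$, $P<\infty$ and $\varepsilon>0$. The following holds for all sufficiently large $N$. Let $Y\sim N(0,I_N)$, and let $\Pi\subseteq\{1,\dots,N\}$ be a random set with $|\Pi|\le P$. Suppose that for each $c$ there is a nonnegative measure $\mu_c$ with*

$$\mathbb P(Y_c\in\cdot\,,\ c\notin\Pi)=\mu_c*N(0,v).$$

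*Then $\mathbb P(\arg\max_c|Y_c|\in\Pi)\le\varepsilon/2$.*

*Proof.* Let $\pi_c(t)$ be the density of $\mu_c*N(0,v)$ divided by $\varphi(t)$. This is a smooth version of $\mathbb P(c\notin\Pi\mid Y_c=t)$, so $0\le\pi_c\le1$.

For fixed $t$, the function

$$s\mapsto\pi_c(t+s)\,e^{(1/v-1)s^2/2}$$

is a nonnegative mixture of exponentials in $s$, and hence convex. On $|s|\le\sqrt v$ its values lie in $[0,2]$. Its derivative at zero is $\pi_c'(t)$, so $|\pi_c'(t)|\le2/\sqrt v$.

Define

$$\psi(t)=\frac1{2N}\sum_c\big(2-\pi_c(t)-\pi_c(-t)\big),\qquad E_N(t)=N\,\mathbb P(|Y_1|\ge t).$$

The function $\psi$ is $2/\sqrt v$-Lipschitz. For an interval $I\subseteq[0,\infty)$, the expected number of $c\in\Pi$ with $|Y_c|\in I$ is $2N\int_I\psi\varphi$.

Define $t_N$ by $E_N(t_N)=1$. Taking $I=[t_N-s,t_N]$ for a fixed $s>0$ gives

$$\psi(t_N)\le\frac{2s}{\sqrt v}+\frac{P}{E_N(t_N-s)-1}.$$

Gaussian tails satisfy $\mathbb P(|Y_1|\ge t-s)/\mathbb P(|Y_1|\ge t)\to\infty$ as $t\to\infty$. Letting $N\to\infty$ and then $s\to0$ shows that $\psi(t_N)\to0$, uniformly over admissible lists.

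Fix $a>1$, and define $t^-<t_N<t^+$ by $E_N(t^-)=a$ and $E_N(t^+)=1/a$. The same tail property gives $t^+-t^-\to0$, so $\psi\to0$ uniformly on $[t^-,t^+]$. The largest $|Y_c|$ is below $t^-$ with probability at most $e^{-a}$, and above $t^+$ with probability at most $1/a$. Therefore

$$\mathbb P(\arg\max_c|Y_c|\in\Pi)\le e^{-a}+\frac1a+a\max_{[t^-,t^+]}\psi .$$

Choose $a$ large, and then $N$ large. ∎

## D Proof of Theorem 5.1

With $\eta$ from Lemma B.1, put

$$\delta=\frac{e^{-d}\eta^3}{d},\qquad v=\frac{\delta}{4d},\qquad P=\frac{8d^3}{\delta^2}+\frac1{\varepsilon^2}.$$

These constants do not depend on $N$ or $L$. Fix $N$ as in Lemma C.1. This also fixes $K$.

We show that the model of Section 6 works for all large $L$. Suppose instead that, for infinitely many $L$, some well-posed instance has $\mathcal L<1/4-\varepsilon$. Apply Appendix B to these instances.

### D.1 All but boundedly many scores remain uncertain

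For $w\in W$ and $y\in\{\pm1\}^k$, define

$$U(w,y)=\frac1L\sum_{q\text{ in group }w}\operatorname{Var}\big(\langle a_q,\chi(y)\rangle\mid\mathcal F\big)\ \in[0,d].$$

The two probabilities of an active block have product at least $e^{-d}/4$. By (3), its variance averaged over $y$ is at least $e^{-d}\eta^2/d$. On the event in part 3 of Lemma B.1, it follows that $\operatorname{avg}_{w,y}U\ge\delta$.

For uniform $(w,y)$, the functions $e_c(w,y)=2^k\,\mathbb 1[w(c)=y]-1$ are orthogonal and have squared norm $2^k-1<2d$. Moreover,

$$\langle U,e_c\rangle=\operatorname{avg}_wU(w,w(c))-\operatorname{avg}_{w,y}U.$$

Bessel's inequality gives $\sum_c\langle U,e_c\rangle^2\le2d^3$. On the same event, therefore, all but $8d^3/\delta^2$ indices $c$ satisfy $\operatorname{avg}_wU(w,w(c))\ge\delta/2$. For these indices, conditional independence and $n\le2dLR$ give

$$\operatorname{Var}(Y_c\mid\mathcal F)=\frac{LR}{n}\operatorname{avg}_wU(w,w(c))\ge v.$$

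### D.2 The beliefs favor boundedly many patterns

Put

$$o_c=\frac1n\sum_{j\text{ outer}}m_jx_j^c,\qquad \bar o_c=\mathbb E[o_c\mid\mathcal F].$$

Orthogonality gives $\sum_co_c^2\le1$, and hence $\sum_c\bar o_c^{\,2}\le1$. The beliefs in block $q$ are functions of $(a_q,X_q)$. Lemma B.1 therefore gives

$$\operatorname{Var}(o_c\mid\mathcal F)\le LR(d/n)^2\le d/n.$$

Define the $\mathcal F$-measurable list

$$\Pi=\big\{c:\ \operatorname{Var}(Y_c\mid\mathcal F)<v\ \text{ or }\ |\bar o_c|>\varepsilon\big\}.$$

With probability $1-o(1)$, it has at most $P$ elements. Furthermore,

$$\frac1n\mathbb E\langle m,x^*\rangle\le\mathbb E|\bar o_{c^*}|+N\sqrt{\frac dn}+\frac Kn\le\varepsilon+\mathbb P(c^*\in\Pi)+o(1).\tag{10}$$

### D.3 Passing to the limit

Along a subsequence, $(Y,\Pi)$ converges in law. In the limit, $Y\sim N(0,I_N)$ by Appendix B.2, and $|\Pi|\le P$.

Given $\mathcal F$, and when $c\notin\Pi$, the score $Y_c$ is a constant plus independent centered terms. These terms are bounded by $\sqrt{d/n}$ and have total variance at least $v$. By the Berry–Esseen theorem, the conditional distribution function of $Y_c$ is within $O(\sqrt{d/(nv)})$ of that of a Gaussian with variance at least $v$. Every such Gaussian is the convolution of a probability measure with $N(0,v)$.

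Averaging over $\mathcal F$, the measure $\mathbb P(Y_c\in\cdot\,,\,c\notin\Pi)$ is within $o(1)$ in Kolmogorov distance of $\mu_{c,L}*N(0,v)$, for a nonnegative measure $\mu_{c,L}$ of the same mass. The measures $\mu_{c,L}$ are tight because their convolutions with $N(0,v)$ are tight. Passing to a further subsequence shows that the limiting pair $(Y,\Pi)$ satisfies the hypothesis of Lemma C.1.

Ties among the $|Y_c|$ have probability zero in the limit. Hence $\mathbb P(c^*\in\Pi)\le\varepsilon/2+o(1)$ along the subsequence. Equations (4) and (10) now give

$$\mathcal L\ge\frac14-\frac{3\varepsilon}4-o(1),$$

which contradicts $\mathcal L<1/4-\varepsilon$. ∎
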